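\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}{\mathbf{n}}
\allowdisplaybreaks

\begin{document}
\title{Task-oriented Age of Information for Large Monitoring Networks:
Periodic Pacing and the Limits of Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lightweight classifier at a camera lets a receiver skip an unpromising
image in one slot instead of spending $T_u$ slots on it. The resulting
Task-oriented Age of Information (TAoI) has been studied for one camera. We
consider $N$ cameras on one channel, with independent images and no buffers.
For arbitrary, possibly different classifiers and every $T_u$, we determine
the optimal average TAoI up to $O(N^{-1/32})$ times the fair revisit time of
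the network, and we give a policy of the same accuracy. The relative error
vanishes if every camera type makes up a fixed fraction of the network. The
policy fixes a periodic pace of inspection in advance and obtains everything
else from a linear program. We then prove that a steady state is not enough
in general. For identical cameras with a binary classifier that rarely
raises a flag, long transmissions, and loads just above an explicit
threshold, every policy whose TAoI histogram settles is asymptotically
suboptimal. Finally, for identical cameras with rare targets, fixed $T_u$,
and a power-law receiver operating characteristic, we show that the optimal
TAoI grows as $N$ raised to the exponent of that power law, and we find the
exact constant.
\end{abstract}

\section{Introduction}

The Age of Information (AoI) measures how old the newest update at a
receiver is \cite{Yates}. In a monitoring task, however, most images do not
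show the target. Gan, Wang, Xu, and Chen \cite{Gan} therefore introduced the
Task-oriented Age of Information (TAoI), which drops only when a target
image arrives. In their system a lightweight classifier pre-identifies each
image, and the receiver either skips the image in one slot or has it
transmitted in $T_u$ slots. They treat one camera as a Semi-Markov Decision
Process (SMDP) and derive threshold policies. The sequels \cite{Gan2,Gan3}
also concern one sensor. Pre-identification matters most when many cameras
compete for a channel, and the SMDP then has exponentially many states.

Multi-source scheduling has been studied extensively for AoI. In
\cite{Hsu,Nino}, Whittle indices \cite{Whittle} were derived for updates
that arrive at random and cannot be stored. In \cite{Talak}, an age-based
policy with observed channel states was shown to be within a factor of four
of the optimum, and the lower bound given there puts the best age-blind
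policy within a factor of two. In \cite{Mukherjee}, a Lagrange index was
proposed for updates of unequal length. Large networks were analyzed in
\cite{Maatouk,Jiang} through a steady state of the age distribution, in the
tradition of \cite{Weber}. Mean-field limits for the control of many
identical objects were established in \cite{Gast}. None of these results
covers the timing of \cite{Gan}. There, a skipped slot yields a new image at
\emph{every} camera, whereas a transmission serves one camera and suspends
inspection at all of them. The supply of useful images is the product of the
pace of inspection and the number of cameras that need an update. Both
factors are controlled, so the usual relaxation is no longer convex.

In this paper, we analyze the network problem with this timing, assuming
independent images and no buffers. First, we show that the pace can be fixed
in advance as a periodic sequence whose description depends on the desired
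accuracy but not on $N$. Given the pace, a linear program yields a policy
whose additive error, relative to the fair revisit time, vanishes uniformly
over all classifiers and all $T_u$ (Theorem~\ref{th:main}). Second, we show
that variation in time can be necessary even for identical cameras with the
binary classifier of \cite{Gan}. With rare flags and long transmissions,
there is a range of loads in which no policy with a steady TAoI histogram is
asymptotically optimal (Theorem~\ref{th:wave}). Third, for identical cameras
with rare targets, fixed $T_u$, and a power-law Receiver Operating
Characteristic (ROC), we obtain the optimal TAoI with its exact constant
(Theorem~\ref{th:roc}).

Several of our tools are borrowed. The capacity constraints are a
many-bidder form of Border's conditions for auctions \cite{Border}, and we
meet them by sequential attenuation as in \cite{Alaei}. Steering a system by
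independent virtual copies follows \cite{Hong}. The frequency test used for
Theorem~\ref{th:wave} comes from periodic control \cite{Bittanti}, and
nonstationary optima are known for potential mean-field games
\cite{Masoero}. Cycles also occur in \cite{Weber}, but there they make an
index policy fall short of a steady-state bound. Here they beat every steady
state.

\section{System Overview}

\subsection{System Model}

There are $N$ cameras, one channel, and one receiver. Time is slotted, and
slots are grouped into steps. At the start of a step, every camera captures
an image with a label $Y\in\{0,1\}$ and computes a pre-identification result
$F$. The pairs $(Y,F)$ are independent across cameras and steps. Their law
is known, is the same in every step, and may depend on the camera. The
\emph{score} of the image at camera $i$ is
\begin{equation}
P_i=\Pr(Y=1\mid F),\qquad \E P_i>0 .
\end{equation}
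Scores may have any distribution on $[0,1]$. Two cameras have the same
\emph{type} if their scores have the same distribution.

The receiver sees all $N$ scores at no further cost. It either skips, and
the step lasts one slot, or requests one image, and the step lasts
$T_u\ge1$ slots. The other images are discarded. The receiver learns the
label of a requested image. A transmission with $Y=1$ is called a
\emph{delivery}. For $N=1$ and binary $F$, this is the model of \cite{Gan}
without its upper limit on the TAoI.

\subsection{Task-oriented Age of Information}

Let $\Delta_i(t)$ be the TAoI of camera $i$ in slot $t$, with
$\Delta_i(0)=0$. It grows by one per slot, and it drops to $T_u$ when a
delivery from camera $i$ ends.

\subsection{Optimization Problem}

Over all causal, possibly randomized policies $\pi$, we seek
\begin{equation}
J^*=\inf_\pi J(\pi),\qquad
J(\pi)=\limsup_{H\to\infty}\frac1{NH}\sum_{t<H}\sum_{i=1}^N\E\Delta_i(t).
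\end{equation}
We measure errors against the \emph{fair revisit time}
\begin{equation}\label{eq:D}
D=\min_{x}\frac{1+(T_u-1)\sum_i\E x_i(P_i)}{\min_i\E[P_i\,x_i(P_i)]},
\end{equation}
where $x_i:[0,1]\to[0,1]$ and $\sum_i\E x_i(P_i)\le1$. If an image of score
$p$ at camera $i$ is requested with probability $x_i(p)$, the ratio is the
mean time between deliveries of the worst-served camera.

\begin{lem}\label{lem:D}
We have $D\ge NT_u$. If every type contains at least $\varphi N$ cameras,
then $D\le2J^*/\varphi$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:lem}.\end{IEEEproof}

\section{Paced Formulation and Solution}

\subsection{Paced Formulation}

Fix an accuracy parameter $K\in\{2,3,\dots\}$, assume $N\ge K^{32}$, and put
\begin{equation}
B=K^4,\quad \sigma=B^{-3},\quad R=B^7,\quad
b=\lceil D/(K^2R)\rceil,\quad \ell=KRb .
\end{equation}
By Lemma~\ref{lem:D}, $D/K\le\ell\le2D/K$ and $T_u\le Rb$. We replace the
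SMDP by a problem in which the cameras evolve separately.

\textbf{1) Pace}: A cycle consists of $B$ \emph{frames}, each representing
$\ell$ slots. A \emph{pace} is a vector $\n\in\{1,\dots,K+1\}^B$. Frame $j$
consists of $n_jR$ \emph{rounds}, each representing $b$ steps.

\textbf{2) State}: Each camera has a \emph{counter} $a$. It starts the cycle
at zero and increases by one at the start of every frame.

\textbf{3) Action}: A camera attaches to its image a \emph{level}
$U\in\{0,1/B,\dots,1\}$, the intended probability that the image is
requested. A \emph{plan} gives the conditional law of $U$ given the score,
for every camera $i$, round $r$, and counter value $a$. We require $U=0$
when $a=0$.

\textbf{4) Transition}: In a round, the counter drops to zero with
probability $b\,\E[UP\mid a]$.

\textbf{5) Cost}: Let $A_{i,j}$ be the counter of camera $i$ at the end of
frame $j$. The cost is $\sum_{i,j}\E A_{i,j}$.

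Let $V(\n)$ be the least cost of a plan that satisfies
\begin{align}
&\E[U_{i,r}(T_u+bP_i)\mid a]\le\sigma
&&\text{for all }i,r,a,\label{eq:C1}\\
&\textstyle\sum_i\E[U_{i,r}\one\{U_{i,r}\ge k/B\}]\le1-(k-1)/B
&&\text{for all }r\text{ and }1\le k\le B,\label{eq:C2}\\
&\textstyle(T_u-1)\,b\sum_{r\in\text{frame }j}\sum_i\E U_{i,r}\le(K+3-n_j)Rb
&&\text{for all }j.\label{eq:C3}
\end{align}
Constraint \eqref{eq:C1} keeps the contribution of each camera small,
\eqref{eq:C2} resolves competition within a step, and \eqref{eq:C3} makes
inspection and transmission fit into a frame. For a fixed pace, this is a
linear program in the joint laws of $(a,P,U)$. The minimum is attained by
weak compactness. We define
\begin{equation}
L_K=\frac{\ell}{NB}\min_{\n}V(\n).
\end{equation}

\subsection{Structural Analysis and Transmission Policy}

The next two lemmas show that \eqref{eq:C2} describes what one step can
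achieve. The first is constructive, and the second is its converse in terms
of prices.

\begin{lem}\label{lem:select}
Let $U_1,\dots,U_N$ be independent levels, and let
$\gamma\ge u+\sum_i\E[U_i\one\{U_i\ge u\}]$ for every level $u>0$. There is
a randomized rule that observes the levels, selects at most one camera, and
satisfies $\Pr(i\text{ is selected}\mid U_i=u)=u/\gamma$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:lem}.\end{IEEEproof}

\begin{lem}\label{lem:price}
Let $0=\Pi_0\le\Pi_1\le\dots\le\Pi_B$, $\bar\Pi=\frac1B\sum_k\Pi_k$, and
$S(z)=\max_{0\le k\le B}\frac kB(z-\Pi_k)$. Let $Z_i$ be independent bounded
random variables with $\E S(Z_i)\le\delta$, where $\delta>0$. Then, for
$0<\epsilon<1$,
\begin{equation}
(1-\epsilon)\,\E\max_i(Z_i)_+\le\bar\Pi+\sum_i\E S(Z_i)
+\frac\delta\epsilon\ln\frac1\epsilon .
\end{equation}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:lem}.\end{IEEEproof}

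We repeatedly use \emph{Poisson splitting}. If one rule is applied in a
Poisson number of steps, then the delivery counts of the cameras are
independent Poisson variables. Moreover, the variance of the total duration
is at most $T_u$ times its mean.

For example, let $x$ attain \eqref{eq:D}, and let $\rho$ be the denominator
there. Give camera $i$ level one with probability $x_i(P_i)$ and level zero
otherwise. Apply Lemma~\ref{lem:select} with $\gamma=2$ in a Poisson number
of steps of mean $2\eta/\rho$. We call this an \emph{$\eta$-reserve}. It
lasts at most $2\eta D$ slots on average, and a given camera has no delivery
in it with probability at most $e^{-\eta}$. The following lemma converts
ages counted in frames into TAoI.

\begin{lem}\label{lem:frame}
Consider a procedure that works in consecutive frames of random lengths
$\Lambda^0_j$, and let $\ell_0\ge0$ and $\eta>0$. Form a policy $\pi$ as
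follows. Append to each frame an $\eta$-reserve, whose outcome the procedure
ignores, and then skip until the frame has lasted at least
$\bar\ell=\lceil\ell_0+2\eta D\rceil$ slots. Suppose that
\[
\zeta:=\sup_j\|(\Lambda_j^0-\ell_0)_+\|_2/\bar\ell+\sqrt{T_u/\bar\ell}\le1 .
\]
Let $W_{i,j}=j-j'$, where $j'$ is the last frame before $j$ with a delivery
from camera $i$, or zero if there is none. Let $\bar W$ be the upper
long-run average of $\E W_{i,j}$ over $i$ and $j$. Then, for every integer
$W_0\ge1$,
\begin{equation}
J(\pi)\le\bar\ell\Big(\bar W+1+3(W_0+1)\zeta+4\sum_{u\ge W_0}e^{-\eta u}\Big).
\end{equation}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:lem}.\end{IEEEproof}

These lemmas lead to the policy $\pi_K$ of Algorithm~\ref{alg} and to our
main theorem.

\begin{thm}\label{th:main}
There is an absolute constant $C$ such that, for all score distributions,
all $T_u\ge1$, all integers $K\ge2$, and all $N\ge K^{32}$,
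\begin{equation}
L_K-14D/K\;\le\;J^*\;\le\;J(\pi_K)\;\le\;L_K+CD/K .
\end{equation}
In particular, if every type contains at least $\varphi N$ cameras, then
$J(\pi_K)\le\big(1+\frac{2C+28}{\varphi K}\big)J^*$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

Taking $K=\lfloor N^{1/32}\rfloor$ gives the error $O(DN^{-1/32})$. The
lower bound holds for all policies, including those that adapt their pace to
the state. If each score takes at most $s$ values, the offline work consists
of computing $D$ and solving $(K+1)^{K^4}$ linear programs with $NsK^{O(1)}$
variables each. For fixed accuracy, this is polynomial in the size of the
input. We have not optimized the exponents, and the guarantee is meant for
the large-network limit.

\begin{algorithm}[t]
\caption{Paced Transmission Policy $\pi_K$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Find a pace $\n$ minimizing $V$ and an
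optimal plan for it.
\LOOP
\STATE Set all counters $a_i$ to zero.
\FOR{$j=1,\dots,B$}
\STATE Increase all counters by one.
\FOR{each of the $n_jR$ rounds}
\STATE Put $G_k=\sum_i\E[U_i\one\{U_i\ge k/B\}\mid a_i]$,
$\gamma=\max_{1\le k\le B}(k/B+G_k)$, and $r_i=b\,\E[U_iP_i\mid a_i]$.
\STATE Perform a Poisson number of steps of mean $b\gamma/(1-\sigma)$. In
each, draw the levels from the plan and request an image by
Lemma~\ref{lem:select}.
\STATE For each camera with a delivery in this round, set $a_i=0$ with
probability $r_i/(1-e^{-r_i/(1-\sigma)})$.
\ENDFOR
\STATE End the frame as in Lemma~\ref{lem:frame}, with $\eta=K^{-2}$ and
$\ell_0=(K+3)Rb/(1-\sigma)$.
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Analytical Results for Identical Cameras}

In this section, we ask whether the variation in time allowed by
Theorem~\ref{th:main} is ever needed. Our baseline always transmits and
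serves the cameras in turn, each until it delivers. With $q=\Pr(Y=1)$, its
average TAoI is $(1+o(1))NT_u/(2q)$.

\subsection{Binary Pre-identification}

Let $F\in\{0,1\}$, and call an image with $F=1$ \emph{flagged}. Put
$g=\Pr(F=1)$, $p_1=\Pr(Y=1\mid F=1)$, and $p_0=\Pr(Y=1\mid F=0)$. In the
notation of \cite{Gan}, $p_1=1-\hat p_A$ and $p_0=\hat p_B$. We fix
$0<p_0<p_1\le1$ and consider
\begin{equation}\label{eq:regime}
N\to\infty,\qquad T_u\to\infty,\qquad gNT_u\to\tau\in(0,\infty).
\end{equation}
Thus $\tau$ is the load that flagged images would offer if every slot were
inspected. The classifier flags a vanishing fraction of all images, and also
of the targets. The baseline has average TAoI $(\frac12+o(1))D_0$, where
$D_0=NT_u/p_0$.

A sequence of policies $\pi^N$ \emph{settles} if there is a probability
measure $f$ on $[0,\infty)$ such that, for every bounded continuous $\phi$,
\begin{equation}
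\lim_{N\to\infty}\limsup_{H\to\infty}\frac1H\sum_{t<H}
\E\Big|\frac1N\sum_i\phi\Big(\frac{\Delta_i(t)}{D_0}\Big)-\int\phi\,df\Big|=0 .
\end{equation}
This is the property that a steady-state analysis assumes or proves. It
places no other restriction on the policies.

\begin{thm}\label{th:wave}
In the regime \eqref{eq:regime}, let $m=\sqrt{1-p_0/p_1}$ and
$\tau_c=3(1-m^2)/(2m^3)$.
\begin{enumerate}
\item If $\tau\le\tau_c$, every settling sequence has
$\liminf J(\pi^N)/D_0\ge\frac12$, so it does not improve on the baseline.
\item There is $\tau_1>\tau_c$ with the following property. For each
$\tau\in(\tau_c,\tau_1)$, there is $c>0$ such that every settling sequence
has $\liminf J(\pi^N)/J^*\ge1+c$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:wave}.\end{IEEEproof}

In this range the cameras are identical and nothing in the model depends on
time, yet the TAoI histogram of an optimal network cannot come to rest. The
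policy that beats all steady states modulates its pace sinusoidally. The
constant $c$ given by our proof is small, of order $(\tau-\tau_c)^2$. The
conclusion is that no analysis restricted to steady states can be exact for
this model.

\subsection{Power-law Pre-identification}

Now fix $T_u$ and $\alpha>1$, and put $\alpha'=\alpha/(\alpha-1)$. Let the
common score distribution depend on $N$ so that, for some $c_N>0$,
\begin{equation}\label{eq:tail}
N\,\E(P/c_N-x)_+\to x^{1-\alpha}/(\alpha-1)\qquad\text{for all }x>0 .
\end{equation}
The main example is a classifier whose detection probability is
$v^{1/\alpha'}$ at false-alarm probability $v$. For this ROC,
\[
\E(P-y)_+=\max_{0\le v\le1}\{q(1-y)v^{1/\alpha'}-(1-q)yv\}.
\]
Hence \eqref{eq:tail} holds with $c_N=qN^{1/\alpha}/\alpha'$ whenever
targets are rare in the sense that $qN^{1/\alpha}\to0$.

Let $\Pr(\xi\le x)=\exp(-x^{-\alpha})$, and let $\lambda>0$ be the unique
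root of $\E(\xi-(T_u-1)\lambda)_+=\lambda$. Call a continuous function
$\varrho\ge0$ on $[0,\infty)$ a \emph{hazard} if it is eventually a positive
constant. Let $f_\varrho(a)$ be the probability density proportional to
$\exp(-\int_0^a\varrho)$, and define
\begin{equation}
C_\alpha=\inf_\varrho\Big(\int af_\varrho\,da\Big)
\Big(\int\varrho^{\alpha'}f_\varrho\,da\Big)^{1/\alpha'}\in[\tfrac12,1].
\end{equation}

\begin{thm}\label{th:roc}
For identical cameras satisfying \eqref{eq:tail} and fixed $T_u$,
\begin{equation}
J^*=(C_\alpha+o(1))\,\frac{N}{\lambda c_N}.
\end{equation}
Moreover, $C_2=\sqrt2\,(2|a_1'|/3)^{3/2}\approx0.7916$, where
$a_1'\approx-1.0188$ is the first zero of the derivative of the Airy
function.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:roc}.\end{IEEEproof}

For the power-law ROC, this reads
$J^*\sim\alpha'C_\alpha N^{1/\alpha'}/(\lambda q)$. Compared with the
baseline, pre-identification lowers the exponent of $N$ from one to the
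exponent of the ROC. The policies that approach this value use a
time-invariant hazard, so no modulation is needed here.

\section{Conclusions}

In this paper, we studied TAoI with pre-identification for many cameras on
one channel. A periodic pace and a linear program determine the optimum up
to a vanishing fraction of the fair revisit time, for all classifiers and
transmission times. For identical cameras, a steady state is strictly
suboptimal for binary classifiers in a range of loads, whereas power-law
classifiers with rare targets obey an exact scaling law. Correlated images,
the true rate of convergence, and the largest possible gain from modulating
the pace remain open.

\appendices

\section{Proofs of the Lemmas}\label{app:lem}

\emph{Lemma~\ref{lem:D}.} In \eqref{eq:D}, the numerator is at least
$T_u\sum_i\E x_i$ and the denominator is at most $\frac1N\sum_i\E x_i$.
Hence $D\ge NT_u$.

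Next, fix a policy and consider the steps that start before slot $H$. Let
$x_i(p)$ be the request probability given score $p$ under the expected
occupation measure of these steps, pooled over the type of camera $i$.
Scores are independent of the past, so $x$ is feasible in \eqref{eq:D}. Some
type therefore has at most $(H+T_u)/D$ expected deliveries per camera. A
camera with $d$ deliveries accumulates TAoI at least $(H-1)^2/(2(d+1))$.
Jensen's inequality and $H\to\infty$ give $J(\pi)\ge\varphi D/2$.

\emph{Lemma~\ref{lem:select}.} Order the pairs $(u,i)$ with $u>0$ by
decreasing $u$. If $U_i=u$, mark the pair with a probability $\mu_{u,i}$,
independently of everything else. Select the first marked pair. We choose
the $\mu_{u,i}$ inductively. Suppose that the claim holds for the pairs
before $(u,i)$. The probability that none of them is marked is then at least
\[
1-\gamma^{-1}\textstyle\sum_{i'}\E[U_{i'}\one\{U_{i'}\ge u\}]\ge u/\gamma .
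\]
Conditioning on $U_i=u$ excludes the earlier pairs of camera $i$ and does
not affect the other cameras. It thus changes this probability to some
$p\ge u/\gamma$. Take $\mu_{u,i}=u/(\gamma p)$.

\emph{Lemma~\ref{lem:price}.} The function $S$ is convex, vanishes on
$(-\infty,0]$, tends to infinity, and has $0\le S'\le1$. For $s\in[0,1]$,
put
\[
\phi(s)=1-s+s\ln s=\int_0^1\frac{(u-s)_+}{u}\,du .
\]
For $0<u\le1$, we have $S(z)\ge u(z-\Pi_{\lceil Bu\rceil})$, and so
\[
\int_0^\infty(u-S'(z))_+\,dz=\sup_{z\ge0}(uz-S(z))\le u\Pi_{\lceil Bu\rceil}.
\]
Dividing by $u$ and integrating gives $\int_0^\infty\phi(S')\,dz\le\bar\Pi$.
Also, maximizing over $x$ shows that
\begin{equation}\label{eq:tangent}
1-e^{-x}\le\phi(s)+sx\qquad(x\ge0).
\end{equation}
Choose $z_0$ with $S(z_0)=\delta/\epsilon$, and put $x(z)=\sum_i\Pr(Z_i>z)$.
For $z\ge z_0$, each summand is at most $\epsilon$ by Markov's inequality.
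Hence
\[
(1-\epsilon)\Pr(\max_iZ_i>z)\le(1-\epsilon)\big(1-e^{-x(z)/(1-\epsilon)}\big)
\le1-e^{-x(z)}\le\phi(S'(z))+S'(z)x(z).
\]
For $0\le z<z_0$, \eqref{eq:tangent} gives
$1-\epsilon\le\phi(S'(z))+S'(z)\ln(1/\epsilon)$. Integrate the two bounds,
and use $\int_0^\infty S'x\,dz=\sum_i\E S(Z_i)$.

\emph{Lemma~\ref{lem:frame}.} The full length of frame $j$ is
$\Lambda_j=\bar\ell(1+\zeta_j)$, where $\zeta_j\ge0$ and
$\|\zeta_j\|_2\le\zeta$. Put $\Lambda_0=\bar\ell$. The TAoI accumulated by
camera $i$ in frame $j$ is at most
$\sum_{u=0}^{W_{i,j}}\Lambda_j\Lambda_{j-u}$. The terms with $u\le W_0$ have
total mean at most $\bar\ell^2(\E W_{i,j}+1+(W_0+1)(2\zeta+\zeta^2))$.

A term with $u>W_0$ occurs only if the reserves of frames $j-u+1,\dots,j-1$
all fail for camera $i$. This event has probability at most
$e^{-\eta(u-1)}$. It is independent of $\Lambda_j\Lambda_{j-u}$, whose mean
is at most $4\bar\ell^2$. Finally, the first $n$ frames cover the first
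$n\bar\ell$ slots, which gives the claim.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Lower Bound}

We construct a dual certificate for every pace. We then apply the one that
matches the pace realized by the policy, and we pay for this use of
hindsight with a union bound.

\emph{Step 1: Duality.} Fix $\n$. The zero plan satisfies \eqref{eq:C2} and
\eqref{eq:C3} strictly, so optimal Lagrange multipliers exist. Write them as
$b(\Pi_{r,k}-\Pi_{r,k-1})\ge0$ and $\lambda_j\ge0$, with $\Pi_{r,0}=0$.
Define $S_r$ and $\bar\Pi_r$ as in Lemma~\ref{lem:price}. Then
\begin{equation}\label{eq:dual}
V(\n)=\sum_i\theta_i-b\sum_r\bar\Pi_r-\sum_j\lambda_j(K+3-n_j)Rb .
\end{equation}
Here $\theta_i$ is the optimal cost of camera $i$ alone, subject to
\eqref{eq:C1}, when it also pays $bU(\Pi_{r,BU}+(T_u-1)\lambda_j)$ in round
$r$ of frame $j$.

The cost-to-go of this problem lies in $[0,B^2]$, because the camera can
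always choose level zero. Let $h_{i,r}(a)\le B^2$ be the cost-to-go just
after round $r$ at counter $a$, minus that at counter zero. By Bellman's
equation, the cost-to-go at $a\ge1$ is smaller before the round than after
it by
\[
\psi_{i,r}(a)=\sup b\,\E\big[U\big(h_{i,r}(a)P_i-\Pi_{r,BU}
-(T_u-1)\lambda_j\big)\big]\ge0,
\]
where the supremum is subject to \eqref{eq:C1}. Put $\psi_{i,r}(0)=0$.
Consider any path of the counter, with value $a_{i,r}$ at the start of round
$r$. Telescoping the cost-to-go along the path gives
\begin{equation}\label{eq:path}
\sum_jA_{i,j}=\theta_i+\sum_r\psi_{i,r}(a_{i,r})
-\sum_{r:\text{ reset in }r}h_{i,r}(a_{i,r}).
\end{equation}
Telescoping within one frame shows that the sum of $\psi_{i,r}(a)$ over its
rounds is at most $B^2$. Call $(i,r,a)$ \emph{exceptional} if
$\psi_{i,r}(a)\ge\sigma$. For given $i$ and $a$, a frame has at most $B^5$
exceptional rounds.

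Put $c_j=(T_u-1)\lambda_j+T_u/b$ and $Z_i=(h_{i,r}(a)-1)P_i-c_j$. If
$a\ge1$ and $(i,r,a)$ is not exceptional, then
\begin{equation}\label{eq:small}
b\,\E S_r(Z_i)\le\psi_{i,r}(a)<\sigma .
\end{equation}
To see this, let $U$ attain the maximum in $S_r(Z_i)$, and put
$w=\E[U(T_u+bP_i)]$. At this $U$, the objective defining $\psi_{i,r}(a)$
equals $b\,\E S_r(Z_i)+w$. If $w\ge\sigma$, then using $U$ with probability
$\sigma/w$ is feasible and gives $\psi_{i,r}(a)\ge\sigma$, a contradiction.
Hence $U$ is feasible, and \eqref{eq:small} follows.

\emph{Step 2: Matching a policy to rounds.} Fix a policy and a window of
$B\ell$ slots, divided into $B$ frames of $\ell$ slots. A step belongs to
the frame in which it starts. Run the counters on the actual trajectory,
resetting a counter at the camera's first delivery in each frame. Throughout
frame $j$,
\begin{equation}\label{eq:agecounter}
\Delta_i(t)\ge(A_{i,j}-1)\ell .
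\end{equation}
Let frame $j$ contain $s_j$ steps, of which $x_j$ are transmissions. Then
$s_j\le\ell$ and $s_j+(T_u-1)x_j\le(K+1)Rb$. The \emph{realized pace}
$\hat n_j=\lceil s_j/(Rb)\rceil+1$ is at most $K+1$, and
\begin{equation}\label{eq:budget}
(T_u-1)x_j\le(K+3-\hat n_j)Rb,\qquad T_ux_j\le(K+1)Rb .
\end{equation}
Draw an offset $\omega$ uniformly from $\{1,\dots,R\}$, independently of the
trajectory. Assign the $u$th step of each frame to round
$\omega+\lceil u/b\rceil$ of that frame. Under the pace $\hat\n$, all these
rounds exist.

\emph{Step 3: A supermartingale for each pace.} Fix $\n$ and $\omega$, and
consider a step of frame $j$ whose round $r$ exists under $\n$. Put
\[
y_i=(1-B^{-2})\,(h_{i,r}(a_{i,r})-1)_+
\]
if camera $i$ has not yet delivered in this frame and $(i,r,a_{i,r})$ is not
exceptional. Otherwise put $y_i=0$. Apply Lemma~\ref{lem:price} with
$\epsilon=B^{-2}$ and $\delta=\sigma/b$. By \eqref{eq:small} and
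$\sigma B^2\ln B^2\le1$, conditionally on the past,
\[
\E\max_i(y_iP_i-c_j)_+\le g_r:=\bar\Pi_r
+\frac1b\Big(1+\sum_i\psi_{i,r}(a_{i,r})\Big).
\]
Let $\vartheta=B^{-4}$. Give the step the increment $-\vartheta g_r$ if it
is a skip. If it requests camera $i$ and the label is $Y$, give it the
increment
\[
Y\ln(1+\vartheta y_i)-\vartheta c_j-\vartheta g_r .
\]
Let $M(\n)$ be the sum of the increments of all steps whose round exists.
Since
\[
e^{-\vartheta c_j}(1+\vartheta y_iP_i)\le1+\vartheta(y_iP_i-c_j)_+,
\]
the exponential of each increment has conditional mean at most one. Thus
$\E e^{M(\n)}\le1$, and Jensen's inequality gives
\begin{equation}\label{eq:union}
\E M(\hat\n)\le\ln\sum_\n\E e^{M(\n)}\le B\ln(K+1).
\end{equation}

\emph{Step 4: Evaluation at the realized pace.} At a reset that is not
exceptional,
\[
\vartheta^{-1}\ln(1+\vartheta y_i)\ge y_i-\vartheta y_i^2/2
\ge h_{i,r}(a_{i,r})-3 .
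\]
At an exceptional reset, the left side is zero and $h_{i,r}\le B^2$. Let $X$
be the number of exceptional resets. There are at most $NB$ resets and at
most $B(K+1)R$ rounds, each with at most $b$ steps. Combining
\eqref{eq:dual}, \eqref{eq:path}, and \eqref{eq:budget}, we get
\[
\vartheta^{-1}M(\hat\n)\ge V(\hat\n)-\sum_{i,j}A_{i,j}-3NB-B^2X-2B(K+1)R .
\]
Neither $\hat\n$ nor the counter value just before a reset depends on
$\omega$. Given the trajectory, each reset is therefore exceptional with
probability at most $B^5/R=B^{-2}$. Hence $B^2\E X\le NB$. Since $N\ge B^8$,
both $2B(K+1)R$ and $\vartheta^{-1}B\ln(K+1)$ are at most $NB$. By
\eqref{eq:union},
\[
\E\sum_{i,j}A_{i,j}\ge\min_\n V(\n)-6NB .
\]
This holds in every window, so \eqref{eq:agecounter} gives
$J^*\ge L_K-7\ell\ge L_K-14D/K$.

\subsection{Upper Bound}

In a round of Algorithm~\ref{alg}, the cameras receive independent Poisson
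numbers of deliveries with means $r_i/(1-\sigma)$. Since $r_i\le\sigma$, we
have $1-e^{-r_i/(1-\sigma)}\ge r_i$. The reset rule is thus well defined,
and it resets counter $i$ with probability exactly $r_i$. The counters are
therefore independent, and each has the law prescribed by the plan.

Given the counters, round $r$ has mean duration
$d_r=b(\gamma+(T_u-1)G_1)/(1-\sigma)$. By \eqref{eq:C1}, $G_k$ is a sum of
independent terms in $[0,\sigma/T_u]$, so
$\operatorname{Var}G_k\le\sigma\E G_k/T_u$. By \eqref{eq:C2},
\[
\gamma\le1+1/B+\max_k|G_k-\E G_k| ,
\]
and the maximum has $L^2$ norm at most $\sqrt{B\sigma}=1/B$. Put
$z_r=1+(T_u-1)\E G_1$. Then
\[
\big\|(\gamma+(T_u-1)G_1-z_r)_+\big\|_2\le2/B+\sqrt{\sigma z_r}\le3z_r/B .
\]
By \eqref{eq:C3}, the sum of $bz_r/(1-\sigma)$ over a frame is at most
$\ell_0$. Hence $\|(\sum_rd_r-\ell_0)_+\|_2\le3\ell_0/B$. The differences
between the actual durations and the $d_r$ are martingale increments, with
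total variance at most $2T_u\ell_0$ per frame. As $T_u/\ell_0\le K/N$,
Lemma~\ref{lem:frame} applies with $\zeta\le5/B$ and
$\bar\ell=(1+O(1/K))\ell$.

Consider the $j$th frame of a cycle, let $W$ be the variable of
Lemma~\ref{lem:frame} for camera $i$, and put $A_{i,0}=0$. If the counter
has been reset in this cycle, then $W\le A_{i,j-1}+1$. Otherwise
$A_{i,j-1}+1=j$. In both cases,
\[
W\le A_{i,j-1}+1+(W-j)_+ .
\]
The reserves ensure that $\Pr(W>u)\le e^{-\eta u}$. Summed over a cycle, the
means of the last term are thus at most
$\sum_{u\ge1}ue^{-\eta u}\le\eta^{-2}=B$. Hence $\bar W\le L_K/\ell+2$.
Lemma~\ref{lem:frame} with $W_0=B$ now gives
\[
J(\pi_K)\le(1+O(1/K))L_K+O(D/K).
\]
The same lemma, applied to the empty procedure with $\ell_0=0$ and
$\eta=W_0=1$, gives $J^*=O(D)$. By the lower bound, $L_K=O(D)$, and the
upper bound follows. The last claim of the theorem follows from
Lemma~\ref{lem:D}.

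\section{Proof of Theorem~\ref{th:wave}}\label{app:wave}

We start with a drift inequality. Let $h$ be bounded, concave, and
nondecreasing, with $h(0)=0$ and a Lipschitz derivative. For a time unit
$D_*$, write $\langle\phi\rangle_t=\frac1N\sum_i\phi(\Delta_i(t)/D_*)$.
Aging increases $\langle h\rangle_t$ by
$\langle h'\rangle_t/D_*+O(D_*^{-2})$ per slot. By subadditivity, a delivery
from camera $i$ in a step starting at $t$ lowers it by at most
$h(\Delta_i(t)/D_*)/N$. Summing over the steps that start before $H$, every
policy satisfies
\begin{equation}\label{eq:drift}
\frac1H\sum_{t<H}\E\langle h'\rangle_t\le\frac{D_*}{NH}\,
\E\sum_{\text{deliveries}}h\Big(\frac{\Delta_i(t)}{D_*}\Big)
+O\Big(\frac1{D_*}+\frac{D_*}H\Big).
\end{equation}
In this appendix, $D_*=D_0$ and
\[
\chi=\frac{1-m^2}{\tau},\qquad \beta=\frac{m^3}3,\qquad
\varepsilon=\beta-\frac\chi2=\beta\Big(1-\frac{\tau_c}\tau\Big),\qquad
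Q=\frac{m^4}{12}-\frac{\beta^2}2>0 .
\]
Note that $gp_1D_0\to1/\chi$.

\subsection{Settling Policies}

Take a settling sequence with limit $f$, and pass to a subsequence attaining
$\liminf J(\pi^N)/D_0$. Along further subsequences, first in $H$ and then in
$N$, the expected number of steps per slot converges. Write its limit as
$\chi\kappa$, where $0\le\kappa\le1/\chi$. Since $T_u\to\infty$, the
fraction of slots used for transmission tends to $1-\chi\kappa$.

Suppose that $h\le\frac12$, and put $\psi=(h-\frac{1-m^2}2)_+$. We have
$p_1h\le p_0/2+p_1\psi$ and $p_0h\le p_0/2$. The expected value of $h$
delivered in a step is therefore at most
$\frac{p_0}2\Pr(\text{transmit})+Ngp_1\langle\psi\rangle_t$. Substitute this
in \eqref{eq:drift} and use the settling property to obtain
\begin{equation}\label{eq:steady}
\int h'\,df\le\tfrac12(1-\chi\kappa)+\kappa\int\psi\,df .
\end{equation}

We now choose $h$. For $\kappa>0$, let $z>0$ solve
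$2(z-1+e^{-z})=\kappa^2m^2$, and put
\[
\mu=\frac{1-e^{-z}}\kappa,\qquad\theta=\sqrt{1-m^2+\mu^2},\qquad
a_1=\theta-\mu,\qquad a_0=a_1+\frac z\kappa .
\]
Let $h'(a)$ equal $\theta-a$ on $[0,a_1]$, equal
$(1-e^{-\kappa(a_0-a)})/\kappa$ on $[a_1,a_0]$, and vanish afterwards. Then
$h(a_1)=\frac{1-m^2}2$ and $h(a_0)=\frac12$. Differentiation shows that
\[
\min(a,a_0)+h'(a)-\kappa\psi(a)=\theta\qquad(a\ge0).
\]
For $\kappa=0$, this identity holds with $h'=(1-a)_+$ and $\theta=a_0=1$.
Together with \eqref{eq:steady}, it gives
\begin{equation}\label{eq:Theta}
\liminf J(\pi^N)/D_0\ge\tfrac12-\varepsilon\kappa+\Theta(\kappa),\qquad
\Theta(\kappa)=\theta-1+\beta\kappa .
\end{equation}

Regard $u=1-e^{-z}$ as a function of $x=\kappa m$. It satisfies
$uu'=x(1-u)$ and $u=x-x^2/3+x^3/36+O(x^4)$. Since $\mu=mu/x$, we get
$\Theta(\kappa)=Q\kappa^2+O(\kappa^3)$. Moreover, $u>x-x^2/3$ for all $x>0$.
Indeed, at a first point of equality we would have $x<3$ and
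\[
u'=\frac{1-x+x^2/3}{1-x/3}>1-\frac{2x}3,
\]
which is impossible. By concavity of the square root,
$\theta\ge1-m^2+m^2u/x>1-\beta\kappa$. Thus $\Theta(\kappa)>0$ for
$\kappa>0$.

If $\varepsilon\le0$, then \eqref{eq:Theta} proves part 1. For small
$\varepsilon>0$, we have $\kappa\le1/\beta$, and $\Theta(\kappa)/\kappa^2$
has a positive lower bound on this range. The minimum over $\kappa$ in
\eqref{eq:Theta} is then attained at $\kappa=O(\varepsilon)$, so
\begin{equation}\label{eq:settle}
\liminf J(\pi^N)/D_0\ge\frac12-\frac{\varepsilon^2}{4Q}-O(\varepsilon^3).
\end{equation}

\subsection{A Periodic Age Process}

Let $\kappa(t)=\bar\kappa(1+\cos\omega t)$, where
$\bar\kappa=\varepsilon/(2Q)$. The frequency $\omega$ will depend only on
$m$. We construct an age process in continuous time. Its age resets at rate
$\kappa(t)$ while it exceeds $1-m$, and it resets with certainty at a
deadline $1+y(t)$.

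For small $\varepsilon$, the equations
\[
\nu(t)=1+\kappa(t)\big(m^2w(t)-\chi\big),\qquad
w(t)=1-\int_0^{1-m}\nu(t-a)\,da
\]
define a contraction on the continuous functions of period $2\pi/\omega$.
Their solution is smooth, and $\nu=1+\beta\kappa+O(\varepsilon^2)$. Put
\[
f(a,t)=\nu(t-a)\exp\Big(-\int_0^{(a-1+m)_+}\kappa(t-u)\,du\Big),
\]
and define $y(t)=O(\varepsilon)$ by $\int_0^{1+y}f\,da=1$. Then
$w=\int_{1-m}^{1+y}f\,da$ and
$\partial_tf+\partial_af=-\kappa f\one\{a>1-m\}$. Differentiating the
normalization shows that the flow through the deadline,
$\nu_0=f(1+y,t)(1-y')$, equals $\nu-\kappa w>0$. Hence $f(\cdot,t)$,
restricted to $[0,1+y(t)]$, is the age density of the process started from
$f(\cdot,0)$. Moreover,
\begin{equation}\label{eq:time}
\chi\kappa+(1-m^2)\kappa w+\nu_0=1 .
\end{equation}

Let $\bar a(t)$ be the mean age, and let $\operatorname{av}$ denote the
average over a period. Put
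\[
\Psi(t)=\int_{1-m}^{1+y}\tfrac12\big(m^2-(1-a)^2\big)f\,da .
\]
By \eqref{eq:time}, the derivative of $\int_0^{1+y}(a-a^2/2)f\,da$ equals
$\frac12-\bar a+\frac12\nu_0y^2-\kappa(\Psi-\chi/2)$. Its average is zero,
so
\begin{equation}\label{eq:meanage}
\operatorname{av}\bar a=\tfrac12+
\operatorname{av}\big[\tfrac12\nu_0y^2-\kappa(\Psi-\chi/2)\big].
\end{equation}
To first order,
$f=1+\beta\kappa(t-a)-\int_0^{(a-1+m)_+}\kappa(t-u)\,du+O(\varepsilon^2)$.
Substituting this in the definitions of $y$ and $\Psi$ gives
\begin{align*}
y(t)&=\int_0^1\kappa(t-u)Y(u)\,du+O(\varepsilon^2),&
Y(u)&=(m-u)_+-\beta,\\
\Psi(t)&=\beta+\int_0^1\kappa(t-u)X(u)\,du+O(\varepsilon^2),&
X(u)&=\tfrac16(m-u)_+^3-\tfrac\beta2\min(m,1-u)^2 .
\end{align*}
Define $\Gamma(u)=\int_0^{1-u}Y(v)Y(v+u)\,dv-X(u)$ on $[0,1]$. Since
$\nu_0=1+O(\varepsilon)$, equation \eqref{eq:meanage} becomes
\[
\operatorname{av}\bar a=\tfrac12-\varepsilon\bar\kappa+\bar\kappa^2
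\int_0^1\Gamma(u)\big(1+\tfrac12\cos\omega u\big)\,du+O(\varepsilon^3).
\]
Direct calculation, using $m<1$, gives $\Gamma(1)=0$ and
\begin{align*}
\int_0^1\Gamma&=\tfrac12\Big(\frac{m^2}2-\beta\Big)^2-\frac{m^4}{24}
+\frac\beta2(m^2-2\beta)=Q,\\
\Gamma'(0^+)&=-\tfrac12\big(Y(0)^2+Y(1)^2\big)+\frac{m^2}2=\beta(m-\beta)>0 .
\end{align*}
Extend $\Gamma$ evenly, and by zero outside $[-1,1]$. The extension is
continuous, and its maximum is not at the origin. It is therefore not
positive definite, so its Fourier transform is negative somewhere. Choose
$\omega>0$ with $\hat\Gamma:=\int_0^1\Gamma(u)\cos\omega u\,du<0$. Then
\begin{equation}\label{eq:periodic}
\operatorname{av}\bar a=\frac12-\frac{\varepsilon^2}{4Q}
-\frac{|\hat\Gamma|\,\varepsilon^2}{8Q^2}+O(\varepsilon^3).
\end{equation}
For small $\varepsilon>0$, this is strictly below \eqref{eq:settle}. It
remains to show that $\limsup J^*/D_0\le\operatorname{av}\bar a$.

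\subsection{Realization in the Network}

Give each camera a virtual age, drawn independently from $f(\cdot,0)$.
Divide virtual time into frames of length $\delta<1-m$, so that an age resets
at most once per frame. Let $\kappa_j$ be the integral of $\kappa$ over
frame $j$. Let $\lambda_i\le\kappa_j$ be its integral over the part of the
frame in which the age of camera $i$, if not reset, lies between $1-m$ and
the deadline. The frame is carried out in two phases.

In the first phase, a flagged image of camera $i$ has level one with
probability $\lambda_i/\kappa_j$, and all other images have level zero.
Apply Lemma~\ref{lem:select} with $\gamma=1+Ng$ in a Poisson number of steps
of mean $\gamma\kappa_j/(gp_1)$. The delivery counts are independent Poisson
variables with means $\lambda_i$. For a camera with a delivery, draw its
virtual reset time from the conditional law of a reset before the deadline
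in this frame. In the second phase, take each remaining camera whose
deadline falls in the frame. Request it until it delivers, and reset its
virtual age at the deadline.

The virtual ages are then independent copies of the periodic process, and
every virtual reset comes with a delivery in the same frame. We have
$Ng\to0$, $q\ge p_0$, and $\lambda_i\le(1+O(\delta))(1-e^{-\lambda_i})$. The
mean length of a frame, divided by $D_0$, is thus at most
\[
\int_{\text{frame}}\big[\chi\kappa+(1+O(\delta))(1-m^2)\kappa w+\nu_0\big]dt
+o(1)=\delta+O(\delta^2)+o(1)
\]
by \eqref{eq:time}. Its variance is $O(D_0^2/N)$, by independence of the
cameras and Poisson splitting. Hence Lemma~\ref{lem:frame} applies with
$\ell_0=(\delta+O(\delta^2))D_0$ and $\zeta\to0$. Also,
$\delta\bar W\le\operatorname{av}\bar a+O(\delta)$, and taking $x_i=1/N$ in
\eqref{eq:D} shows that $D\le D_0$. Let $N\to\infty$, $W_0\to\infty$,
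$\eta\to0$, and $\delta\to0$, in this order. This gives
$\limsup J^*/D_0\le\operatorname{av}\bar a$ and proves part 2.

\section{Proof of Theorem~\ref{th:roc}}\label{app:roc}

Put $D_1=N/(\lambda c_N)$. Since $P\le1$, \eqref{eq:tail} forces $c_N\to0$,
so $D_1\to\infty$. A constant hazard shows that $C_\alpha\le1$. The
relations $\int\varrho f_\varrho=f_\varrho(0)$ and
$\int af_\varrho\ge1/(2f_\varrho(0))$ show that $C_\alpha\ge\frac12$.

\emph{Step 1: Delivery rates.} For $y\in\mathbb R_+^N$, let
$\|y\|=(\frac1N\sum_iy_i^\alpha)^{1/\alpha}$. Give a delivery from camera
$i$ the weight $y_i$. Let $\Phi(y)$ be the largest ratio of expected
delivered weight to expected duration over all rules for one step. It is the
support function of the convex set of delivery-rate vectors, and it is
symmetric in the cameras. We claim that, uniformly over $y\in[0,\bar y]^N$
for fixed $\bar y$,
\begin{equation}\label{eq:Phi}
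\Phi(y)=(\|y\|+o(1))\,N/D_1 .
\end{equation}
By convexity, \eqref{eq:tail} implies $N\Pr(P>c_Nx)\to x^{-\alpha}$,
uniformly for $x$ bounded away from zero. The distribution function of
$\max_iy_iP_i/c_N$ at each $x>0$ therefore differs from that of $\|y\|\xi$
by $o(1)$, uniformly in $y$. Condition \eqref{eq:tail} also gives uniform
integrability. The largest expected value of the delivered weight minus
$c_N\lambda\|y\|$ times the duration is thus
\[
c_N\Big[\E\big(\max_iy_iP_i/c_N-(T_u-1)\lambda\|y\|\big)_+-\lambda\|y\|\Big]
=o(c_N),
\]
by the definition of $\lambda$. This proves \eqref{eq:Phi}.

\emph{Step 2: Lower bound.} Put
$\theta^*=(1+1/\alpha')C_\alpha^{\alpha'/(\alpha'+1)}$. Rescaling time shows
that
\begin{equation}\label{eq:thetastar}
\theta^*=\inf_\varrho\int(a+\varrho^{\alpha'}/\alpha')f_\varrho\,da .
\end{equation}
Fix $\bar h>0$, and solve $h''=h^{\alpha-1}h'-1$ backward from
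$(h,h')=(\bar h,0)$. In backward time, $p=h'$ satisfies
$\dot p=1-h^{\alpha-1}p$, and $\dot h=-p$. At a first zero of $\dot p$ with
$h>0$, we would have $\ddot p=(\alpha-1)h^{\alpha-2}p^2>0$, which is
impossible. So $p$ increases, and $h$ reaches zero after a finite time $A$.
Place that zero at the origin, and put $h=\bar h$ beyond $A$. Then $h$ is
concave and nondecreasing, $|h''|\le1$, and for some constant $\theta$,
\begin{equation}\label{eq:ode}
\min(a,A)+h'-h^\alpha/\alpha=\theta .
\end{equation}
For the hazard $\varrho=h^{\alpha-1}$, integration by parts gives
$\int h'f_\varrho=\int h^\alpha f_\varrho=\int\varrho^{\alpha'}f_\varrho$.
Also, $\int(a-A)_+f_\varrho\le\bar h^{1-\alpha}$. Integrating \eqref{eq:ode}
against $f_\varrho$ thus yields $\theta\ge\theta^*-\bar h^{1-\alpha}$.

Apply \eqref{eq:drift} with $D_*=sD_1$, where $s=C_\alpha^{1/(\alpha'+1)}$.
The scaled ages change by $o(1)$ within a step. By \eqref{eq:Phi}, the time
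average of $\E\langle h'\rangle_t$ exceeds that of
$s\,\E\langle h^\alpha\rangle_t^{1/\alpha}$ by at most $o(1)$. Young's
inequality gives
\[
s\langle h^\alpha\rangle_t^{1/\alpha}\le
\langle h^\alpha\rangle_t/\alpha+s^{\alpha'}/\alpha' .
\]
By \eqref{eq:ode}, $\liminf J^*/D_1\ge s(\theta-s^{\alpha'}/\alpha')$.
Letting $\bar h\to\infty$ gives $\liminf J^*/D_1\ge C_\alpha$.

\emph{Step 3: Upper bound.} By rescaling, choose a hazard with
$\int\varrho^{\alpha'}f_\varrho<1$ and with $\int af_\varrho$ arbitrarily
close to $C_\alpha$. For small $\delta$, consider a counter $k$ that resets
in a frame with probability $1-e^{-\delta\varrho(k\delta)}$ and otherwise
increases by one. As $\delta\to0$, the stationary law of $k\delta$ and its
mean converge to those of $f_\varrho$. Give the cameras independent
stationary counters $k_i$, and put $\varrho_i=\varrho(k_i\delta)$. These
values divide the cameras into a bounded number of groups. With probability
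$1-o(1)$, each group contains a fraction of the cameras bounded away from
zero, and $\frac1N\sum_i\varrho_i^{\alpha'}$ is at most a constant smaller
than one.

On this event, some rule has delivery rates at least $\varrho_i/D_1$. By
separation, it suffices to check that $\sum_iy_i\varrho_i/D_1<\Phi(y)$ for
every nonzero $y\ge0$. Averaging $y$ within the groups preserves the left
side and does not increase $\Phi$. We may then normalize $\max_iy_i=1$, so
that $\|y\|$ is bounded away from zero. H\"older's inequality and
\eqref{eq:Phi} complete the check.

Run this rule in a Poisson number of steps with mean total duration
$\delta D_1$. Off the event, use the symmetric rule attaining
$\Phi(1,\dots,1)$, for a mean duration of $2\delta D_1\max\varrho$. In both
cases, thin the deliveries to independent Poisson counts with means
$\delta\varrho_i$, and reset the counters accordingly. The counters then
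remain independent and stationary. The symmetric rule also shows that
$D=O(D_1)$. Lemma~\ref{lem:frame} applies with $\ell_0=\delta D_1$ and
$\zeta\to0$. Letting $N\to\infty$, $W_0\to\infty$, $\eta\to0$, and
$\delta\to0$ gives $\limsup J^*/D_1\le\int af_\varrho$, as required.

\emph{Step 4: The case $\alpha=2$.} With $\phi=\sqrt{f_\varrho}$, the
integral in \eqref{eq:thetastar} is $\int(a\phi^2+2\phi'^2)\,da$, where
$\int\phi^2=1$. The minimum over all such $\phi$ is the lowest Neumann
eigenvalue of $-2\,d^2/da^2+a$ on $[0,\infty)$, namely $2^{1/3}|a_1'|$. The
eigenfunction $\operatorname{Ai}(2^{-1/3}a+a_1')$ is positive and
decreasing. Freezing its rate $-2\phi'/\phi$ beyond a large age gives
hazards that approach the minimum. Hence $\theta^*=2^{1/3}|a_1'|$ and
$C_2=(2\theta^*/3)^{3/2}=\sqrt2\,(2|a_1'|/3)^{3/2}$.

\end{document}
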